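# Invisible polygonal anomalies in stationary mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem of locating a jump in the quadratic Hamiltonian of a stationary mean field game. Liu and Lo determined polyhedral anomalies from infinitely many suitably chosen boundary measurements. We ask when one arbitrary measurement can replace them. Consider a planar game with a constant background Hamiltonian coefficient, ergodic constant $\lambda$, and a nonconstant analytic running cost $F(m)$ such that $\sqrt m\,F(m)\to0$ as $m\to0$. We prove that any one measurement determines the shape of a convex polygonal anomaly, for every diffusion constant, if and only if $\sqrt m\,(F(m)-\lambda)$ has no critical point. If it has one, then every polygon without a right angle carries, for large diffusion, an anomaly that is exactly invisible to some measurement. The contrast is Hölder continuous and nonzero on the whole boundary, including the vertices. For particular running costs we also give explicit polygons and polyhedra that are invisible to many measurements at once.

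## 1 Introduction

### 1.1 Problem Setup and Background

A mean field game (MFG), in the sense of Lasry–Lions [20] and Huang–Malhamé–Caines [15], describes the Nash equilibria of a continuum of small agents. We study the stationary system

$$
\begin{cases}
-D\Delta u+\frac12\kappa(x)|\nabla u|^2+\lambda-F(x,m)=0,\\
\operatorname{div}\big(D\nabla m+\kappa(x)\,m\nabla u\big)=0
\end{cases}
\tag{1.1}
$$

in a bounded smooth domain $\Omega\subset\mathbb R^n$, $n\ge2$. Here $u$ is the value function and $m>0$ is the density of the agents. The constants $D>0$ and $\lambda$ and the running cost $F$ are known.

The Hamiltonian has an anomaly in an unknown region $\omega\Subset\Omega$:

$$
\kappa=\kappa_0+k\chi_\omega,\qquad k\ne0\ \text{ on }\partial\omega .
\tag{1.2}
$$

A *measurement* is the set of Cauchy data of one solution,

$$
\mathcal M(u,m)=(u,m,\partial_\nu u,\partial_\nu m)|_{\partial\Omega}.
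$$

Liu and Lo [21, Theorem 2.8] showed that boundary measurements determine a polyhedral $\omega$ when $F$ is holomorphic in $m$ and $F(x,0)=\lambda$. They linearise twice along a family of small boundary data. The family is chosen so that the first linearisation of $u$ has no critical point on $\partial\omega$. As they point out, this uses infinitely many measurements, whereas one admissible measurement suffices for the semilinear equation in [10].

The strongest improvement one could ask for is that *any one* measurement determines $\omega$. Whether this holds depends on the function

$$
G(m)=\sqrt m\,\big(F(m)-\lambda\big).
$$

We call $m_*>0$ a *resonant density* if $G'(m_*)=0$. Our main result can be summarised as follows.

**Theorem 1.1.** *Let $n=2$ and let $\kappa_0>0$ be constant. Let $F=F(m)$ be nonconstant and real-analytic on $(0,\infty)$, with $\sqrt m\,F(m)\to0$ as $m\to0$.*

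*(a) If there is no resonant density, then for every $D>0$ any one measurement determines $\omega$ among convex polygons and the empty set.*

*(b) If there is a resonant density, let $\omega\Subset\Omega$ be any polygon without a right angle. For all sufficiently large $D$, some anomaly on $\omega$ shares a measurement with the game that has no anomaly.*

Section 2.3 gives the precise definitions, more general statements and explicit examples. For $F(m)=m$ the threshold is $\lambda=0$, whatever the value of $D$. For this cost, the normalisation $\lambda=F(0)$ used in [21] is thus exactly where single-measurement uniqueness starts to fail. It also fails within the class of [21], with small boundary data, for $F(m)=m^2-\varepsilon m$ with small $\varepsilon>0$.

### 1.2 Technical Developments and Discussion

Ding, Liu and Zheng recovered costs and internal obstacles in stationary MFGs from Dirichlet-to-Neumann maps [11, 12]. The anomaly problem is also treated in the monograph [22, Section 5.2]. These are uniqueness results, and we know of no earlier example of an invisible anomaly in an MFG.

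For linear equations there is a large literature on the visibility of corners. A Hölder continuous potential with a nonzero jump at a planar corner always scatters [4, 13, 24]. When the leading coefficient jumps, the exceptional angles found in [6, 19] lie in $\pi\mathbb Q$. The invisible corners that we know of have at least one of the following features:

- rational angles [5, 18];
- anisotropic coefficients [5];
- a contrast that vanishes at the vertex [19];
- a contrast with no limit at the vertex, as in the recent transparent polygons of Diao, Dong, Fei and Liu [9].

In our examples the contrast is scalar, Hölder continuous and nonzero at each vertex. Every angle other than a right angle occurs. For some costs the right angle is the only one that can never be hidden.

The cause is the coupling. At an invisible vertex the first equation forces $\nabla u=0$. If $F\neq\lambda$ there, the second equation forces the quadratic part $p$ of $u$ to vanish on both sides of the corner. It also perturbs the density by $-kmp$. Through $F$, this perturbation re-enters the first equation at the same order as the source $\frac12k|\nabla p|^2$. With $D=1$, the two terms add up to $\Delta(kp^2/4)$ exactly at a resonant density, and $p^2$ has zero Cauchy data on both sides.

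The main work is to turn this leading-order cancellation into an exact solution on a whole polygon. Using the unknown $\rho=m|\nabla u|^2$, we reduce (1.1) to one underdetermined scalar equation with no loss of derivatives. We solve its linearisation by duality.

The idea of obtaining solutions with prescribed support from an overdetermined adjoint comes from gluing theory; see Corvino [7], Delay [8] and Isett–Mao–Oh–Tao [16]. Our operator is singular at the vertices, so we use weighted spaces in the manner of Kondrat'ev [17]. The blow-up argument for uniqueness is in the spirit of [19, 24]. The explicit examples borrow from [5, 18] the device of placing the interface in a nodal set.

The invisible measurements are specially chosen, and nothing here contradicts [21, Theorem 2.8]. In Theorem 1.1(b) the contrast is small and may change sign inside $\omega$.

Section 2 contains the setting, two local lemmas and the main results. Section 3 carries out the reduction and solves the linearised equation. The main results are proved in Section 4.

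## 2 Preliminaries

### 2.1 Notations and Basic Setting

We assume $F\in C^2(\overline\Omega\times(0,\infty))$ and write $f=F-\lambda$. Resonance then means $f+2m\,\partial_mf=0$. The background $\kappa_0>0$ is Lipschitz on $\overline\Omega$.

A *solution* of (1.1) is a pair $(u,m)$ with the following properties:

- $u\in W^{2,s}(\Omega)$ and $m\in W^{1,s}(\Omega)$ for all $s<\infty$;
- $m>0$ on $\overline\Omega$, and $m$ is $C^1$ in a neighbourhood of $\partial\Omega$ in $\overline\Omega$;
- (1.1) holds in the sense of distributions.

In particular, the normal component of the flux $D\nabla m+\kappa m\nabla u$ is continuous across $\partial\omega$, so agents are conserved. This replaces the continuity of $\partial_\nu m$ written in [21]. We work with the boundary value problem on $\Omega$, as in [21, (1.2)], and impose nothing outside $\Omega$ or on the total mass.

We do not assume uniqueness for the Dirichlet problem. It does hold when $F$ is strictly increasing in $m$, since two solutions with equal Dirichlet data satisfy the Lasry–Lions identity

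$$
\int_\Omega\big(F(x,m_1)-F(x,m_2)\big)(m_1-m_2)+\tfrac12\kappa(m_1+m_2)|\nabla(u_1-u_2)|^2\,dx=0 .
$$

Replacing $(u,\kappa)$ by $(Du,\kappa/D^2)$ reduces (1.1) to the case $D=1$.

### 2.2 Geometrical Setup

A *polygon* is the interior of a simple closed polygonal curve, with angles in $(0,2\pi)\setminus\{\pi\}$. It need not be convex. Both $\pi/2$ and $3\pi/2$ count as *right angles*.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$, and let $\vartheta$ be the polar angle of $x'$. A *wedge* is a set $W=\{0<\vartheta<\theta\}$ with $\theta\in(0,2\pi)\setminus\{\pi\}$. We denote by $\ell_1,\ell_2$ nonzero linear forms in $x'$ that vanish on its two faces. They are linearly independent, and $\Delta(\ell_1\ell_2)=0$ exactly when $\theta$ is a right angle.

The first lemma is classical; compare [3].

**Lemma 2.1.** *Let $a>2$ be a noninteger. Let $v\in C(\overline{B_1})$ satisfy $\Delta v=g+\operatorname{div}b$, where $|g|\le M|x|^{a-2}$ and $|b|\le M|x|^{a-1}$. Then there is a harmonic polynomial $h$ of degree less than $a$ such that*

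$$
|v-h|\le C(M+\sup|v|)\,|x|^a\quad\text{in }B_{1/2}.
$$

*If $b=0$, then also $\nabla(v-h)=O(|x|^{a-1})$. If $v$ vanishes outside a wedge, then $h=0$.*

*Proof.* Let $\Gamma$ be the fundamental solution of $\Delta$. Let $K(x,y)$ be $\Gamma(x-y)$ minus its Taylor polynomial in $x$ at $0$ of degree $\lfloor a\rfloor$. The subtracted terms are harmonic in $x$. Splitting the integral at $|y|=2|x|$ shows that

$$
v_1(x)=\int_{B_1}\big(Kg-\nabla_yK\cdot b\big)\,dy
$$

satisfies $|v_1|\le CM|x|^a$. The function $v-v_1$ is harmonic, and we take $h$ to be its Taylor polynomial of degree $\lfloor a\rfloor$. The gradient bound follows from the interior estimate on $B_{|x|/2}(x)$. Finally, a polynomial of degree less than $a$ that is $O(|x|^a)$ on an open cone is zero. ∎

**Lemma 2.2.** *Let $d\ge2$ be an integer and $0<\alpha<1$. Let $v$ be continuous near $0$, vanish outside $W$, and satisfy*

$$
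\Delta v=\chi_Wg_0+O(|x|^{d-2+\alpha})+\operatorname{div}\big(\chi_Wb_0+O(|x|^{d-1+\alpha})\big),
$$

*where $g_0$ and $b_0$ are homogeneous polynomials in $x'$ of degrees $d-2$ and $d-1$. Then*

$$
v=\chi_WQ+O(|x|^{d+\alpha}),\qquad \Delta(\chi_WQ)=\chi_Wg_0+\operatorname{div}(\chi_Wb_0),
$$

*where $Q$ is a homogeneous polynomial in $x'$ of degree $d$ divisible by $\ell_1\ell_2$. If $b_0=0$, then $Q$ is divisible by $\ell_1^2\ell_2^2$.*

*Proof.* Put $v_s=s^{-d}v(s\,\cdot)$. The homogeneous terms cancel in the equation for $v_s-v$. Lemma 2.1 therefore gives $|v_s-v|\le C|x|^{d+\alpha}$ near $0$, uniformly for $s\in[\frac12,1]$. Hence $|v_{st}-v_t|\le Ct^\alpha|x|^{d+\alpha}$ when $|tx|$ is small.

Summing over dyadic scales, we find that $v_t$ converges locally uniformly as $t\to0$. The limit $v_0$ is homogeneous of degree $d$, vanishes outside $W$ and solves the limiting equation. Moreover $v-v_0=O(|x|^{d+\alpha})$.

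The difference between $v_0$ and any translate of it in $x''$ is harmonic and vanishes outside $W$. So $v_0$ depends only on $x'$. In $W$ it differs from a homogeneous polynomial solution of $\Delta Q=g_0+\operatorname{div}b_0$ by $|x'|^d(c_1\cos d\vartheta+c_2\sin d\vartheta)$. It is therefore a polynomial there.

This polynomial vanishes on both faces, by continuity. If $b_0=0$, then $v_0\in C^1$, so its gradient vanishes on the faces too. ∎

### 2.3 Main Results

**Definition 2.3.** An *anomaly* on $\omega\Subset\Omega$ is a coefficient $\kappa$ of the form (1.2) with $\inf\kappa>0$, where $k$ is Hölder continuous on $\overline\omega$ and nowhere zero on $\partial\omega$. We allow $\omega=\emptyset$. The anomaly is *invisible* to a measurement if that measurement is produced both by a solution for $\kappa$ and by a solution for $\kappa_0$.

**Theorem 2.4.** *Let $n=2$ and let $F=F(m)$ be smooth on $(0,\infty)$. Suppose that $G'(m_*)=0\ne G(m_*)$, and that $G$ is not constant on any neighbourhood of $m_*$. Let $\omega\Subset\Omega$ be a polygon without a right angle. Then there is $\eta_0>0$ such that the following holds for all constants $\kappa_0,D>0$ with $\kappa_0/D^2<\eta_0$.*

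*There is a solution $(u_0,m_0)$ for $\kappa_0$ such that, for every sufficiently small $t>0$, some anomaly on $\omega$ has a solution equal to $(u_0,m_0)$ outside $\omega$. This anomaly satisfies $k>0$ on $\partial\omega$ and $k=t$ at every vertex.*

The next theorem shows that neither the resonance nor the restriction on the angles can be dropped.

**Theorem 2.5.** *Let $(u_j,m_j)$, $j=1,2$, be solutions for anomalies $\kappa_0+k_j\chi_{\omega_j}$ with $\mathcal M(u_1,m_1)=\mathcal M(u_2,m_2)$. Suppose that $f(x,m_1(x))\ne0$ for all $x\in\Omega$.*

*(a) Let each $\omega_j$ be a convex polyhedron or empty. If $n=2$, suppose also that $f+2m\,\partial_mf\ne0$ at $(x,m_1(x))$ for all $x\in\Omega$. Then $\omega_1=\omega_2$, and $k_1=k_2$ at every vertex.*

*(b) If $n=2$, $\omega_1$ is a polygon and $\omega_2=\emptyset$, then $\omega_1$ has no right angle.*

For particular costs, one can hide an arbitrary constant contrast from many measurements.

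**Theorem 2.6.** *Let $D$ and $\kappa_0\ne\kappa_1$ be any positive constants, and let $\kappa=\kappa_0+(\kappa_1-\kappa_0)\chi_\omega$.*

*(a) Let $n=2$ and $F=\lambda-c/\sqrt m$ with $c>0$, which is a strictly increasing cost. If $\omega\Subset\Omega$ is an equilateral triangle, then $\kappa$ is invisible to a one-parameter family of measurements with distinct boundary densities.*

*(b) Let $n\ge2$, let $\omega\Subset\Omega$ be any convex polyhedron, and let $N\in\mathbb N$. There is a cost $F=\lambda+\sum_{j=1}^{2N}c_j(x)m^j$, with real-analytic $c_j$, for which $\kappa$ is invisible to $N$ measurements with distinct boundary densities.*

The costs in Theorem 2.6(b), and in parts (b) and (c) below, belong to the admissible class of [21].

**Corollary 2.7.** *Let $n=2$, let $\kappa_0$ be constant, and let $\omega\Subset\Omega$ be a polygon.*

*(a) Let $F=m$ and fix $D$. If $\lambda\le0$, any one measurement determines the shape of a convex polygonal anomaly. If $\omega$ has no right angle, then for all sufficiently small $\lambda>0$ it carries an anomaly that is invisible to some measurement.*

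*(b) The same holds for $F=m^2-\varepsilon m$ and $\lambda=0$, with $\varepsilon$ as the parameter. The invisible measurement has size $O(\varepsilon)$.*

*(c) Let $F=me^{-m}$ and $\lambda=0$. Then $\omega$ carries an anomaly that is invisible to some measurement, for some $D$, if and only if $\omega$ has no right angle.*

## 3 Reduction and Linearisation

In this section $D=1$ and the hypotheses of Theorem 2.4 hold. Near $m_*$ we put

$$
\tau(m)=-2mf'(m)/f(m).
$$

Since $2\sqrt m\,G'=f\,(1-\tau)$, we have $\tau(m_*)=1$, and $\tau\not\equiv1$ on every neighbourhood of $m_*$.

### 3.1 A Scalar Equation

For a pair $z=(\rho,u)$ with $\rho>0$ and $\nabla u\ne0$, define

$$
m=\frac{\rho}{|\nabla u|^2},\qquad
\mathcal K(z)=\frac{2(\Delta u+f(m))}{|\nabla u|^2},\qquad
J(z)=\nabla m+\mathcal K(z)\,m\nabla u,\qquad
\mathcal E(z)=\operatorname{div}J(z).
\tag{3.1}
$$

With $\kappa=\mathcal K(z)$, the first equation of (1.1) holds by definition. The second becomes $\mathcal E(z)=0$.

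We introduce the abbreviations

$$
\xi=\nabla u,\qquad e=\xi/|\xi|,\qquad H=\nabla^2u,\qquad H^c=(\operatorname{tr}H)I-H,\qquad g(m)=2mf(m).
$$

Since $\nabla\rho=|\xi|^2\nabla m+2mH\xi$, we have

$$
|\xi|^2J=\nabla\rho+2mH^c\xi+g(m)\xi .
\tag{3.2}
$$

The rows of $H^c$ are divergence free and $H^cH=(\det H)I$. Therefore

$$
\begin{aligned}
|\xi|^2\mathcal E={}&\Delta\rho+2|\xi|^{-2}\nabla\rho\cdot(H^c-H)\xi-4m\det H\\
&+g'(m)\big(|\xi|^{-2}\nabla\rho\cdot\xi-2m\,e\cdot He\big)+g(m)\big(\operatorname{tr}H-2e\cdot He\big).
\end{aligned}
\tag{3.3}
$$

No third derivative of $u$ appears. The linearisation of $\mathcal E$ at a smooth $z$ thus has the form

$$
P(\sigma,w)=|\nabla u|^{-2}\Delta\sigma+A:\nabla^2w+\text{terms of order at most one},
$$

where $A$ is a real symmetric matrix.

**Lemma 3.1.** *The matrix $A$ is not a multiple of the identity at any point where*

$$
V:=|\nabla u|\nabla m+m\big(\Delta u+2f(m)+mf'(m)\big)e\ne0 .
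$$

*Proof.* Vary $H$ in (3.3) in a symmetric traceless direction $Z$. Then $H^c$ varies by $-Z$ and $\det H$ varies by $-H:Z$, so

$$
|\xi|^2A:Z=-4|\xi|^{-2}\nabla\rho\cdot Z\xi+4m\,H:Z-2(mg'+g)\,e\cdot Ze .
$$

Insert the formula for $\nabla\rho$ and use the planar identity $2He\cdot Ze=H:Z+(\operatorname{tr}H)\,e\cdot Ze$. This gives $|\xi|^2A:Z=-4V\cdot Ze$. As $Z$ varies, $Ze$ ranges over $\mathbb R^2$. ∎

We call $P$ *regular* on a set where $z$ is smooth, $\rho>0$, $\nabla u\neq0$ and $V\ne0$. Its formal adjoint $P^*$ sends one function to a pair of functions.

**Lemma 3.2.** *(a) Let $P$ be regular on a connected open set. The distributional solutions of $P^*h=0$ are smooth and form a finite-dimensional space that contains the constants. A solution that vanishes on a nonempty open subset is zero.*

*(b) Let $S$ be a bounded Lipschitz domain, and let $P$ be regular on $\overline S$. Suppose that the coefficients of second-order operators $P_q$ converge to those of $P$ in $C^\infty(\overline S)$. If $h_q$ is bounded in $H^{-2}(S)$ and $P_q^*h_q\to0$ in $H^{-4}(S)$, then a subsequence converges in the norm of $H^{-2}(S)$ to a solution of $P^*h=0$.*

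*Proof.* The principal symbols of the two components of $P^*$ are nonzero multiples of $|\zeta|^2$ and $A\zeta\cdot\zeta$. The first is irreducible over $\mathbb R$, so they are coprime by Lemma 3.1. Their four products with $\zeta_1$ and $\zeta_2$ are therefore linearly independent, and form a basis of the binary cubic forms. Hence

$$
\nabla^3h=Q_1P^*h+Q_2h,
\tag{3.4}
$$

where $Q_j$ is a differential operator of order $j$ with smooth coefficients.

Solutions of $P^*h=0$ are smooth because the first component is elliptic. By (3.4), their 2-jets satisfy a linear ordinary differential equation along every curve. A solution is thus determined by its 2-jet at one point. Constants are solutions because $P$ is a divergence. This proves (a).

For (b) we use the inequality of Nečas [23]; see also [1]. On a bounded Lipschitz domain, for every integer $l\ge0$,

$$
\|h\|_{H^{-l}}\le C\big(\|h\|_{H^{-l-1}}+\|\nabla h\|_{H^{-l-1}}\big).
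$$

Three applications, followed by (3.4), give

$$
\|h\|_{H^{-2}}\le C\big(\|h\|_{H^{-3}}+\|\nabla^3h\|_{H^{-5}}\big)\le C\big(\|h\|_{H^{-3}}+\|P^*h\|_{H^{-4}}\big).
$$

Now $P^*h_q\to0$ in $H^{-4}$, and a subsequence of $h_q$ converges in $H^{-3}$ by Rellich's theorem. Applying the estimate to differences proves (b). ∎

We shall need the linearisation at a *model pair* $z=(\bar m|\nabla p|^2,p)$. Here $\bar m$ is a constant near $m_*$, and $p$ is a nondegenerate quadratic form with $\Delta p=-f(\bar m)$. For such a pair,

$$
\mathcal K(z)=0,\qquad V=\bar mf(\bar m)\big(1-\tfrac12\tau(\bar m)\big)e .
$$

So $P$ is regular away from the origin if $\tau(\bar m)\ne2$. By (3.1), the variations of $m$, $\mathcal K$ and $\mathcal E$ in the direction $(\sigma,w)$ are

$$
\mu=\frac{\sigma-2\bar m\nabla p\cdot\nabla w}{|\nabla p|^2},\qquad
\dot{\mathcal K}=\frac{2(\Delta w+f'(\bar m)\mu)}{|\nabla p|^2},\qquad
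P(\sigma,w)=\operatorname{div}\big(\nabla\mu+\bar m\dot{\mathcal K}\nabla p\big).
\tag{3.5}
$$

The resonance enters through the following computation. Take $\bar m=m_*$ and $(\sigma,w)=(0,p^2/4)$. Then

$$
\mu=-m_*p,\qquad
\dot{\mathcal K}=1-\frac{\big(f(m_*)+2m_*f'(m_*)\big)p}{|\nabla p|^2}=1,\qquad
P(0,p^2/4)=0 .
\tag{3.6}
$$

### 3.2 The Background Equilibrium

Let $x_1,\dots,x_N$ be the vertices of $\omega$, and let $\omega$ coincide with the sector $x_i+W_i$ near $x_i$. Since $W_i$ is not right-angled, its product $\ell_1\ell_2$ has a multiple $p_i$ with $\Delta p_i=-f(m_*)$. This quadratic form is nondegenerate. We also fix a point $x_0\in\omega$, which will be used to control the kernel of $P^*$.

**Lemma 3.3.** *There are $\eta_0>0$ and $m^\circ$ near $m_*$, with $0<|\tau(m^\circ)-1|<\frac13$, such that the following holds. Put $p_0=-f(m^\circ)|x|^2/4$. For $0<\eta<\eta_0$, the system with $\kappa\equiv\eta$ has a solution $(u_0,m_0)$, smooth in $\Omega$ and bounded in $C^{2,1/2}(\overline\Omega)$ uniformly in $\eta$, such that:*

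1. *$m_0(x_0)=m^\circ$, and $m_0(x_i)=m_*$ for $i\ge1$;*
2. *$\nabla u_0(x_i)=0$ and $\nabla^2u_0(x_i)=\nabla^2p_i$ for $i\ge0$;*
3. *$u_0$ has finitely many critical points in $\overline\omega$, and those on $\partial\omega$ are the vertices;*
4. *$V\ne0$ wherever $\nabla u_0\ne0$, for the pair $z_0=(m_0|\nabla u_0|^2,u_0)$.*

*Proof.* Let $\zeta$ be the complex coordinate and put $f_*=f(m_*)$. For any polynomial $\Phi$, the pair

$$
u=p:=-f_*|\zeta|^2/4+\operatorname{Re}\Phi(\zeta),\qquad m=m_*
$$

solves (1.1) with $\kappa=0$. We have $2\partial_\zeta p=\Phi'-f_*\bar\zeta/2$, and $\Phi''$ determines the traceless part of $\nabla^2p$. By Hermite interpolation, choose $\Phi$ so that every $x_i$ is a critical point of $p$, with Hessian $\nabla^2p_i$ for $i\ge1$ and $-f_*I/2$ for $i=0$.

These conditions persist if we add $c\Pi$ to $\Phi'$, where $\Pi=\prod_{i=0}^N(\zeta-x_i)^2$. The other critical points are then the solutions of $R(\zeta)=c$, where $R=(f_*\bar\zeta/2-\Phi')/\Pi$. By Sard's theorem we can take $c$ to be a regular value of $R$ outside the image of the open sides of $\omega$, which is a null set. All critical points of $p$ are now nondegenerate, and none lies on an open side.

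Next consider the Dirichlet problem with $\kappa\equiv\eta$ and data $(p+\operatorname{Re}\Psi,\ m_*+\operatorname{Re}\Theta)$. Here $\Psi$ and $\Theta$ are polynomials of degree at most $2N+2$. At $\eta=0$ and $\Psi=\Theta=0$, the linearised operator is

$$
(w,\mu)\mapsto(-\Delta w-f'(m_*)\mu,\ \Delta\mu),
$$

which is invertible with Dirichlet conditions. The implicit function theorem gives a solution in $C^{2,1/2}(\overline\Omega)^2$ that depends smoothly on small $(\eta,\Psi,\Theta)$. It is smooth in $\Omega$ by elliptic regularity.

Consider the map that sends $(\Psi,\Theta)$ to the values at $x_0,\dots,x_N$ of $m$, of $\nabla u$, and of the traceless part of $\nabla^2u$. Its derivative at the base point is onto. Indeed, a variation of $\Theta$ gives $\mu=\operatorname{Re}\Theta$, which prescribes the first group of values. A variation of $\Psi$ gives $\mu=0$ and $w=\operatorname{Re}\Psi$, which prescribes the others.

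Thus, for all $(\eta,m^\circ)$ near $(0,m_*)$, we can achieve property 1 while keeping the gradients and traceless Hessians of $p$ at the points $x_i$. The first equation of (1.1) then fixes the traces, which gives property 2.

As $(\eta,m^\circ)\to(0,m_*)$, the solution tends to $(p,m_*)$ in $C^2$. Property 3 follows from the nondegeneracy of the critical points of $p$. Property 4 follows because $V-\frac12m_*f_*e\to0$ uniformly. Finally, we fix $m^\circ$ sufficiently close to $m_*$ with $\tau(m^\circ)\ne1$. ∎

Fix $\eta\in(0,\eta_0)$. From now on $P$ denotes the linearisation at $z_0=(\rho_0,u_0)$. Define the rescaled pairs

$$
z_i^\delta(x)=\delta^{-2}\big(\rho_0(x_i+\delta x),\ u_0(x_i+\delta x)-u_0(x_i)\big),\qquad
z_i^0=\big(m_0(x_i)|\nabla p_i|^2,\ p_i\big).
$$

Then $z_i^\delta=z_i^0+O(\delta)$ in every $C^l$ norm on compact sets. Let $P_i^\delta$ be the linearisation at $z_i^\delta$.

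For a perturbation $y=(\sigma,w)$, put $\hat y=\delta^{-4}y(x_i+\delta\,\cdot)$. Directly from (3.1),

$$
\mathcal E(z_0+y)(x_i+\delta\,\cdot)=\delta^{-2}\mathcal E(z_i^\delta+\delta^2\hat y),\qquad
(Py)(x_i+\delta\,\cdot)=P_i^\delta\hat y .
\tag{3.7}
$$

The first identity also holds with $\mathcal K$ in place of $\mathcal E$.

Let $U$ be $\omega$ with the closed discs of radius $\epsilon$ about the interior critical points of $u_0$ removed. For small $\epsilon$ it is connected, and $P$ is regular on $\overline U$ except at the vertices.

**Lemma 3.4.** *If $\epsilon$ is small enough, every solution of $P^*h=0$ in $U$ is constant.*

*Proof.* We first solve $(P_0^0)^*h=0$ on the annulus $S=\{2<|x|<3\}$. In (3.5) we may take $\mu$ and $w$ as independent test functions. The equation is then equivalent to

$$
\Delta a=0,\qquad \Delta h=f'(m^\circ)\,a,\qquad\text{where } a=2m^\circ\,\nabla p_0\cdot\nabla h/|\nabla p_0|^2 .
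$$

In polar coordinates, with $\tau=\tau(m^\circ)$, this reads $\Delta(r^{-1}\partial_rh)=0$ and $\Delta h=2\tau r^{-1}\partial_rh$. The $j$-th Fourier coefficient of $h$ is therefore annihilated by both of the following polynomials in $s=r\partial_r$:

$$
s\big((s-2)^2-j^2\big),\qquad s^2-2\tau s-j^2 .
$$

A common root of $(s-2)^2-j^2$ and the second polynomial would be an integer equal to $2/(2-\tau)$. But this number lies in $(\frac32,3)\setminus\{2\}$. So the greatest common divisor is $1$ for $j\ne0$ and $s$ for $j=0$. Hence $h$ is constant.

Suppose now that nonconstant solutions exist for a sequence $\epsilon_q\to0$. By Lemma 3.2(a) they are nonconstant on $x_0+\epsilon_qS$. Rescale them to $S$. Subtract constants so that they annihilate a fixed test function of integral one, and normalise them in $H^{-2}(S)$.

By Lemma 3.2(b), a subsequence converges to a solution of $(P_0^0)^*h=0$ of norm one. This limit is a constant that annihilates the test function, which is a contradiction. ∎

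We fix such an $\epsilon$.

### 3.3 Solving the Linearised Equation

For $i\ge1$ put $S_i=W_i\cap\{\frac12<|x|<2\}$. For a large integer $j_0$, we cover $U$ by the Lipschitz *patches*

$$
U_0=U\setminus\bigcup_{i\ge1}\overline{B_{2^{-j_0}}(x_i)}\qquad\text{and}\qquad x_i+2^{-j}S_i\quad(i\ge1,\ j\ge j_0).
$$

We use a subordinate partition of unity made of dyadic radial cutoffs. Write $v_{ij}=v(x_i+2^{-j}\,\cdot)$, and let $H^l_\beta$ be the Banach space with norm

$$
\|v\|_{H^l(U_0)}+\sum_{i,j}2^{j\beta}\|v_{ij}\|_{H^l(S_i)} .
$$

Let $\mathring H^l_\beta$ be the closure of $C_c^\infty(U)$ in this space. By the partition of unity, it consists of the elements whose derivatives of order less than $l$ have zero trace on the sides and circles of $\partial U$. For the same reason, its dual norm is equivalent to

$$
\|h\|^*_{l,\beta}=\max\Big\{\|h\|_{H^{-l}(U_0)},\ \sup_{i,j}2^{-j(\beta+2)}\|h_{ij}\|_{H^{-l}(S_i)}\Big\}.
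$$

Let $K_i$ be the space of solutions of $(P_i^0)^*h=0$ in $W_i$ that belong to $H^{-2}(2^{-j}S_i)$ for all $j\in\mathbb Z$. By Lemma 3.2(a) it is finite-dimensional, and $\|\cdot\|_{H^{-2}(S_i)}$ is a norm on it. By homogeneity, $\Lambda_ih=h(\cdot/2)$ is an automorphism of $K_i$. We fix $\gamma\in(0,1)$ such that no $\Lambda_i$ has an eigenvalue of modulus $2^{2+\gamma}$.

Finally, fix $\phi\in C_c^\infty(U_0)$ with $\int\phi=1$, and set

$$
\mathcal X=\big\{(\sigma,w)\in H^4_{4+\gamma}\times\mathring H^4_{4+\gamma}:\ \sigma=\partial_\nu\sigma=0\text{ on }\partial U\big\}.
$$

**Proposition 3.5.** *The map $(y,c)\mapsto Py+c\phi$ is a bounded surjection from $\mathcal X\times\mathbb R$ onto $H^2_\gamma$.*

*Proof.* Boundedness follows from (3.7).

*Step 1: the map sends $(\mathring H^4_{4+\gamma})^2\times\mathbb R$ onto $\mathring H^2_\gamma$.* It suffices to show that its adjoint is bounded below. If it is not, there are $h_q$ with

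$$
\|h_q\|^*_{2,\gamma}=1,\qquad \|P^*h_q\|^*_{4,4+\gamma}\to0,\qquad\langle h_q,\phi\rangle\to0 .
$$

By Lemma 3.2(b) and a diagonal argument, a subsequence converges in the $H^{-2}$ norm of each patch to a solution of $P^*h=0$. This solution is constant by Lemma 3.4. It annihilates $\phi$, so it is zero.

After passing to a further subsequence, there are therefore a vertex $x_i$ and scales $\delta_q=2^{-j_q}\to0$ such that

$$
\tilde h_q=\delta_q^{2+\gamma}h_q(x_i+\delta_q\,\cdot)\qquad\text{satisfies}\qquad\|\tilde h_q\|_{H^{-2}(S_i)}\ge\tfrac12 .
$$

For each fixed $j\in\mathbb Z$ and all large $q$,

$$
\|\tilde h_q(2^{-j}\cdot)\|_{H^{-2}(S_i)}\le2^{j(2+\gamma)} .
$$

Moreover, (3.7) gives

$$
(P_i^{\delta_q})^*\tilde h_q=\delta_q^{6+\gamma}(P^*h_q)(x_i+\delta_q\,\cdot)\to0\quad\text{in }H^{-4}(2^{-j}S_i).
$$

Lemma 3.2(b) and a second diagonal argument produce a nonzero $\tilde h\in K_i$ whose orbit $(2^{-2-\gamma}\Lambda_i)^j\tilde h$, $j\in\mathbb Z$, is bounded. In finite dimensions, this forces $2^{-2-\gamma}\Lambda_i$ to have an eigenvalue of modulus one. That contradicts the choice of $\gamma$.

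*Step 2: removing the boundary traces.* Let $b\in H^2_\gamma$. If $\sigma=\partial_\nu\sigma=0$ on a smooth boundary arc, then on that arc

$$
P(\sigma,0)=|\nabla u_0|^{-2}\partial_\nu^2\sigma,\qquad
\partial_\nu P(\sigma,0)=|\nabla u_0|^{-2}\partial_\nu^3\sigma+a\,\partial_\nu^2\sigma,
$$

where $a$ is smooth. We can therefore match the two traces of $b$ by prescribing $\partial_\nu^2\sigma\in H^{3/2}$ and $\partial_\nu^3\sigma\in H^{1/2}$. The trace theorem provides such a $\sigma\in H^4$.

Apply this to each piece of $b$ in the partition of unity, and localise the result with a slightly larger cutoff in the same patch. After the rescaling (3.7), the constants are independent of the patch. The sum is a function $\sigma$ with $(\sigma,0)\in\mathcal X$ and $b-P(\sigma,0)\in\mathring H^2_\gamma$. Step 1 completes the proof. ∎

## 4 Proof of Main Results

We start with an auxiliary theorem that describes an invisible corner. It holds in any dimension $n\ge2$, and $F$ may depend on $x$.

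**Theorem 4.1.** *Let $D=1$. Near $0$, let $(u,m)$ and $(\tilde u,\tilde m)$ be solutions for bounded coefficients $\kappa$ and $\tilde\kappa=\kappa+k\chi_W$. Suppose that $k$ is Hölder continuous, that $k(0)\ne0$, and that the solutions agree outside the wedge $W$. Then $\nabla u(0)=0$. If moreover $f(0,m(0))\ne0$, then $W$ is not right-angled and $f+2m\,\partial_mf=0$ at $(0,m(0))$.*

*Proof.* Put $w=\tilde u-u$, $\mu=\tilde m-m$, $r=|x|$, $k_0=k(0)$ and $\bar m=m(0)$. Let $\bar f$ and $\bar f_m$ be the values of $f$ and $\partial_mf$ at $(0,\bar m)$. Let $\alpha\le\frac12$ be a Hölder exponent of $k$.

The functions $\nabla u,\nabla\tilde u,m,\tilde m$ are of class $C^{3/4}$. Subtracting the two systems gives

$$
\Delta w=\tfrac12k\chi_W|\nabla u|^2+\tfrac12\tilde\kappa\nabla(u+\tilde u)\cdot\nabla w-\big(\bar f_m+O(r^{3/4})\big)\mu,
\tag{4.1}
$$

$$
\Delta\mu=-\operatorname{div}\big(k\chi_Wm\nabla u+\tilde\kappa m\nabla w+\tilde\kappa\mu\nabla\tilde u\big).
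\tag{4.2}
$$

*Step 1: the gradient vanishes.* Both $\mu$ and $\nabla w$ vanish at $0$, so they are $O(r^{3/4})$. Thus

$$
\Delta w=\tfrac12k_0|\nabla u(0)|^2\chi_W+O(r^\alpha).
$$

Apply Lemma 2.2 with $d=2$. A quadratic polynomial divisible by $\ell_1^2\ell_2^2$ is zero, so $\nabla u(0)=0$. The same argument applies at nearby points of the edge $\{x'=0\}$.

It follows that $\Delta w=O(r^{3/4})$ and $\Delta u=-\bar f+O(r^{3/4})$. Lemma 2.1, applied to $w$ and to $u+\bar f|x|^2/(2n)$, gives

$$
\nabla w=O(r^{7/4}),\qquad\nabla u=\nabla p+O(r^{7/4}),\qquad\Delta p=-\bar f,
\tag{4.3}
$$

where $p$ is a quadratic form. Since $\nabla u$ vanishes on the edge, $p$ depends only on $x'$. Assume from now on that $\bar f\ne0$.

*Step 2: the density.* Equation (4.2) becomes

$$
\Delta\mu=-\operatorname{div}\big(k_0\bar m\chi_W\nabla p+O(r^{1+\alpha})\big).
$$

By Lemma 2.2, $\mu=\beta\chi_W\ell_1\ell_2+O(r^{2+\alpha})$ for a constant $\beta$. Moreover, the quadratic form $q=\beta\ell_1\ell_2+k_0\bar mp$ satisfies $\operatorname{div}(\chi_W\nabla q)=0$. So $q$ is harmonic and has zero normal derivative on both faces.

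If $W$ were right-angled, then $\ell_1\ell_2$ would be harmonic. So would $p$, contrary to $\bar f\ne0$. Hence $\sin2\theta\ne0$.

The Neumann condition at $\vartheta=0$ gives $q=c|x'|^2\cos2\vartheta$. The condition at $\vartheta=\theta$ then gives $c=0$. Thus $p$ is a nonzero multiple of $\ell_1\ell_2$, and

$$
\mu=-k_0\bar m\chi_Wp+O(r^{2+\alpha}).
$$

*Step 3: the resonance.* Equation (4.1) now reads

$$
\Delta w=k_0\chi_W\big(\tfrac12|\nabla p|^2+\bar m\bar f_m\,p\big)+O(r^{2+\alpha}).
$$

By Lemma 2.2 with $d=4$, there is a constant $b$ such that

$$
\tfrac12|\nabla p|^2+\bar m\bar f_m\,p=\Delta(bp^2)=2b|\nabla p|^2-2b\bar f\,p .
$$

On a face we have $p=0\ne\nabla p$, so $b=\frac14$. Hence $\bar m\bar f_m=-\bar f/2$. ∎

### 4.1 Visible Corners away from Resonance

*Proof of Theorem 2.5.* We may take $D=1$. Put $E=\overline{\omega_1}\cup\overline{\omega_2}$.

The set $\mathbb R^n\setminus E$ is connected. In case (b) this is the Jordan curve theorem. In case (a), a point outside $E$ lies in two open half-spaces that miss $\overline{\omega_1}$ and $\overline{\omega_2}$ respectively. Their intersection contains a ray from that point.

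Outside $E$ the coefficient is Lipschitz, so $m_j\in W^{2,s}_{\rm loc}$ there. Let $v=(u_1-u_2,m_1-m_2)$. Take $k=0$ in (4.1) and (4.2), expand the divergence, and use the first equation to bound $\Delta w$. This gives, locally,

$$
|\Delta v|\le C(|v|+|\nabla v|).
$$

Since the measurements agree, the extension of $v$ by zero outside $\Omega$ satisfies the same inequality in $\mathbb R^n\setminus E$. A solution of this inequality on a connected open set that vanishes on an open subset is zero [2]. Hence the two solutions agree in $\Omega\setminus E$. Part (b) now follows from Theorem 4.1.

Suppose that (a) fails. If $\omega_1\ne\omega_2$, convexity gives a vertex $x_c$ of one of them outside the closure of the other. If $\omega_1=\omega_2$, let $x_c$ be a vertex where $k_1\ne k_2$. In both cases, near $x_c$, the coefficients differ by a nonvanishing Hölder function times the indicator of a polyhedral cone. The solutions agree outside that cone. For $n=2$ this contradicts Theorem 4.1.

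For $n\ge3$, Theorem 4.1 shows that $\nabla u_1=0$ on the faces of codimension two near $x_c$. By continuity, $\nabla u_1$ vanishes near $x_c$ on all the one-dimensional edges issuing from $x_c$. As in (4.3),

$$
\nabla u_1(x_c+x)=\nabla p(x)+O(|x|^{7/4}),
$$

where $p$ is a quadratic form with $\Delta p=-f(x_c,m_1(x_c))\ne0$. The directions of these edges span $\mathbb R^n$, so $p=0$. This is a contradiction. ∎

### 4.2 Invisible Corners at a Resonant Density

We use Graves' theorem [14] in the following form. Let $L$ be a bounded surjection between Banach spaces. Let $R(0)=0$, and suppose that the Lipschitz constant of $R$ on the ball of radius $r$ tends to zero with $r$. Then for every small $b$ the equation $Lx+R(x)=b$ has a solution with $\|x\|\le C\|b\|$.

*Proof of Theorem 2.4.* We reduce to $D=1$ and $\kappa_0=\eta$, and use the notation of Section 3.

*Step 1: prescribing the jump.* Choose $w_\star\in C^\infty(\overline\omega)$ with the following properties:

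- $w_\star=p_i(x-x_i)^2/4$ near each vertex $x_i$;
- $w_\star=0$ near the removed discs;
- $w_\star=0$, $\nabla w_\star=0$ and $\Delta w_\star>0$ on the open sides.

Such a function is obtained by joining these polynomials to the squared distances from the sides with a partition of unity.

Put $y_\star=(0,w_\star)$. On the patches close to $x_i$ we have $\hat y_\star=(0,p_i^2/4)$. By (3.6) and (3.7), $\|(Py_\star)_{ij}\|_{H^2(S_i)}\le C2^{-j}$. Since $\gamma<1$, it follows that $Py_\star\in H^2_\gamma$.

*Step 2: the nonlinear equation.* Near the origin of $\mathbb R\times\mathcal X\times\mathbb R$, consider the map

$$
(t,y,c)\longmapsto\big(t,\ \mathcal E(z_0+ty_\star+y)+c\phi\big)\in\mathbb R\times H^2_\gamma .
$$

It vanishes at the origin, and its linear part is onto by Proposition 3.5. We now estimate the remainder.

By (3.3), $\mathcal E$ is a smooth function of the 2-jet of its argument. In two dimensions $H^2(S_i)$ is an algebra embedded in $C^\gamma(\overline{S_i})$. Hence $\mathcal E$ is a $C^2$ map from a fixed $H^4(S_i)$-neighbourhood of the compact family $\{z_i^\delta:0\le\delta\le2^{-j_0}\}$ into $H^2(S_i)$, with bounded second derivative. The same is true of $\mathcal K$.

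Let $v=ty_\star+y$ and $\delta=2^{-j}$. Then $\|\hat v\|_{H^4(S_i)}\le C(|t|+\|y\|_{\mathcal X})$. By (3.7), the remainder $R(v)=\mathcal E(z_0+v)-Pv$ satisfies

$$
\|R(v)_{ij}-R(v')_{ij}\|_{H^2(S_i)}\le C\delta^2\big(\|\hat v\|_{H^4}+\|\hat v'\|_{H^4}\big)\|\hat v-\hat v'\|_{H^4}.
$$

The analogous estimate holds on $U_0$. Since $\sum_j2^{j(\gamma-2)}<\infty$, Graves' theorem applies. For every small $t>0$ we obtain $(y,c)$ of norm $O(t)$ such that $z=(\rho,u)=z_0+ty_\star+y$ satisfies

$$
\mathcal E(z)=-c\phi\quad\text{in }U .
$$

In $U$, define $m$ and $\kappa=\mathcal K(z)$ by (3.1). In $\Omega\setminus U$, set $(u,m,\kappa)=(u_0,m_0,\eta)$.

*Step 3: regularity and the contrast.* The perturbation $z-z_0$ and its gradient vanish on the sides and circles of $\partial U$. So $u$, $\nabla u$ and $m$ are continuous across them.

On the rescaled patches, $(u-u_0)_{ij}=O(t\delta^4)$ in $C^2$ and $(m-m_0)_{ij}=O(t\delta^2)$ in $C^1$. Thus $u\in W^{2,\infty}(\Omega)$, and $m$ is Lipschitz and positive.

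Put $k=\kappa-\eta$. Since $\|\hat y\|_{H^4(S_i)}\le Ct\delta^\gamma$, equations (3.6) and (3.7) give

$$
k_{ij}=\delta^{-2}\big(\mathcal K(z_i^\delta+\delta^2\hat v)-\mathcal K(z_i^\delta)\big)=t+O(t\delta^\gamma)\quad\text{in }C^\gamma(\overline{S_i}).
$$

Also $k=O(t)$ in $C^\gamma(\overline{U_0})$. Hence $k\in C^\gamma(\overline U)$, $k=t$ at the vertices, and $\inf\kappa>0$ for small $t$.

The second component of $y$ lies in $\mathring H^4_{4+\gamma}$, so its Hessian vanishes on the sides and circles. On them we therefore have

$$
k=\frac{2t\,\Delta w_\star}{|\nabla u_0|^2}.
$$

This is zero on the circles and positive on the open sides. So $k\in C^\gamma(\overline\omega)$ and $k>0$ on $\partial\omega$.

*Step 4: conservation of agents.* The first equation of (1.1) holds almost everywhere, by the definition of $\mathcal K$. For the second, let

$$
J=\nabla m+\kappa m\nabla u,\qquad J_0=\nabla m_0+\eta m_0\nabla u_0 .
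$$

On the sides and circles, the interior trace of $\nabla^2(u-u_0)$ is a multiple of $\nu\otimes\nu$. The change in $H^c$ is thus a multiple of $I-\nu\otimes\nu$, which annihilates $\nu$. Formula (3.2) shows that $J\cdot\nu=J_0\cdot\nu$ there.

Consequently $\operatorname{div}(J-J_0)=-c\phi$ in the sense of distributions, away from the vertices. The field $J-J_0$ is bounded, so the identity extends across these finitely many points. The field also has compact support, so integrating gives $c=0$.

Thus $\operatorname{div}J=0$ in $\Omega$. The pair $(u,m)$ is a solution for $\kappa$, and it equals $(u_0,m_0)$ outside $\omega$. ∎

*Proof of Theorem 1.1.* The function $G$ is analytic, tends to $0$ at $0$, and is not identically zero. It is therefore constant on no interval.

If $G'$ has no zero, then $G$ has none by Rolle's theorem, and Theorem 2.5(a) applies.

If $G'$ has a zero, then it has one at which $G\ne0$. This is clear when $G$ never vanishes. If $G(m')=0$ for some $m'>0$, take a maximum point of $|G|$ in $(0,m')$. Theorem 2.4 now applies. ∎

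*Proof of Corollary 2.7.* In (a) with $\lambda\le0$, and in (b) with $\varepsilon\le0$, both $f$ and $f+2mf'$ are positive. So Theorem 2.5(a) applies.

For $\lambda>0$ in (a), substitute

$$
(u,m,\kappa)=(\lambda\tilde u/D,\ \lambda\tilde m,\ D^2\tilde\kappa/\lambda).
$$

This gives the system with $D=1$, $f=\tilde m-1$ and background $\lambda\kappa_0/D^2$. Theorem 2.4 applies with $m_*=\frac13$ when $\lambda$ is small.

For $\varepsilon>0$ in (b), substitute $(u,m,\kappa)=(\varepsilon^2\tilde u/D,\ \varepsilon\tilde m,\ D^2\tilde\kappa/\varepsilon^2)$. This gives $f=\tilde m^2-\tilde m$ and $m_*=\frac35$. The size of the measurement follows from the uniform bound in Lemma 3.3.

In (c), $f$ never vanishes and $m_*=\frac32$ is resonant. The claim follows from Theorems 2.4 and 2.5(b). ∎

### 4.3 Explicit Invisible Anomalies

*Proof of Theorem 2.6.* Let $T$ be a polynomial that vanishes on $\partial\omega$. For $t>\max(\kappa_0,\kappa_1)\sup_\Omega|T|$, put

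$$
q=t+\kappa T,\qquad m=q^2,\qquad u=-\frac{2D}{\kappa}\log\frac qt .
$$

Although $\kappa$ jumps, $q$ and $u$ are Lipschitz, because $T=0$ on $\partial\omega$. We have

$$
\nabla q=\kappa\nabla T,\qquad\nabla u=-\frac{2D\nabla T}{q}.
$$

Hence $u\in W^{2,\infty}(\Omega)$, and a direct computation gives

$$
D\nabla m+\kappa m\nabla u=0,\qquad
-D\Delta u+\tfrac12\kappa|\nabla u|^2=\frac{2D^2\Delta T}{\sqrt m}.
\tag{4.4}
$$

The same formulas hold for $\kappa\equiv\kappa_0$, and the two pairs agree outside $\omega$. It remains to match the right-hand side of (4.4) with $f$ for both pairs.

(a) Let $d_1,d_2,d_3$ be the signed distances to the lines containing the sides, positive in $\omega$. Let $h$ be the height of the triangle. Then $d_1+d_2+d_3=h$, and $\nabla d_i\cdot\nabla d_j=-\frac12$ for $i\ne j$. So $\Delta(d_1d_2d_3)=-h$; this product is a multiple of the classical torsion function of the triangle. With

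$$
T=\frac{c\,d_1d_2d_3}{2D^2h},
$$

the right-hand side of (4.4) is $-c/\sqrt m$ for every admissible $t$.

(b) Let $T$ be the product of the affine functions that define the facets. Fix distinct admissible values $t_1,\dots,t_N$. Let $Q(x,\cdot)$ be the Hermite interpolation polynomial of $m^{-3/2}$ at the $2N$ nodes

$$
\big(t_i+\kappa_aT(x)\big)^2,\qquad1\le i\le N,\quad a\in\{0,1\},
$$

counted with multiplicity. It has degree at most $2N-1$. Divided differences of an analytic function are analytic in the nodes, including where nodes coincide. So the coefficients of $Q$ are real-analytic in $x$.

Set $F=\lambda+2D^2\,\Delta T(x)\,m\,Q(x,m)$. Then $f=2D^2\Delta T/\sqrt m$ at every node. By (4.4), both pairs are solutions for each $t_i$. ∎
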